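# How many copies must be measured together for state discrimination?

Claude

*Autonomous unpublished manuscript*

**The problem** of identifying a quantum state from a known list can be solved at a cost independent of the dimension. Let $\rho_1,\dots,\rho_N$ be finite-dimensional states with
$$\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1^2\le F<1\qquad(i\ne j).$$
Harrow and Winter [1] showed that a joint measurement on $n$ copies finds the index with worst-case error at most $NF^{n/2}$. So slightly more than
$$n_*=\frac{2\log N}{\log(1/F)}$$
copies suffice. We ask how much of this survives if only $k$ copies can be held at a time.

A protocol works in rounds. In each round it receives a fresh *block* $\rho_i^{\otimes k}$ and applies an arbitrary quantum operation to the block and its memory. Between rounds it keeps $q$ qubits and a classical record of any finite size. Thus $q=0$ describes adaptive $k$-copy measurements. Let $T_q(N,F,k)$ be the least $T$ such that every list as above has a $T$-round protocol that succeeds with probability at least $2/3$ for each $i$.

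**Theorem.** *For all $N\ge2$, $0<F<1$ and $k\ge1$,*
$$T_0(N,F,k)=\Theta\!\left(1+\frac{N}{F^{-k/2}-1}\right).\tag{1}$$
*If $F^k\le1/2$, then for every $q$,*
$$T_q(N,F,k)=\Omega\!\left(1+\sqrt{NF^{k/2}}\right),\tag{2}$$
*and this order is attained when $q\ge N$. All implied constants are absolute. The lower bounds are witnessed by states on $O((q+\log N)\log^5N)$ qubits, which depend on $N,F,k$ and $q$.*

In particular, for fixed $F$ and $0<\delta<1$, blocks of $(1-\delta)n_*$ copies require $\Theta(N^\delta)$ rounds of measurement in the worst case. The main work is to construct the states that force this. Throughout, $\beta=F^{k/2}$ and $L=\ln(1/\beta)$.

**Upper bound.** By [1], one block distinguishes any $g$ candidates with worst-case error at most $g\beta$. For two candidates, some measurement preserves their fidelity [2]. Applied to each of $w$ blocks, it gives distributions $p,p'$ with $\sum\sqrt{pp'}\le\beta^w$. Guessing in proportion to the likelihoods then has error $\sum pp'/(p+p')\le\beta^w/2$ under either hypothesis.

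If $F^k\le1/2$, set $g=\max\{2,\lfloor1/(4\beta)\rfloor\}\ge1/(8\beta)$ and $w=1$. Otherwise set $g=2$ and $w=\lceil1/L\rceil$. In both cases, $w$ rounds decide among at most $g$ candidates with worst-case success probability at least $5/8$.

Divide the candidates into $M$ groups of size at most $g$. A *poll* is a procedure that marks some candidates so that, if the true index $i$ is a candidate,
$$\Pr[i\text{ is marked}]-\Pr[\text{another member of its group is marked}]\ge\tfrac18.\tag{3}$$
Measuring for each group separately gives a poll with $Mw$ rounds.

Now run a knockout tournament, as in [3]. At stage $s=1,2,\dots$, repeat the poll $O(s)$ times, keep the most frequently marked member of each group, and regroup. Apply Hoeffding's inequality to the difference of the two indicators in (3): stage $s$ loses $i$ with probability at most $2^{-s}/3$. The numbers of groups satisfy $M_1=\lceil N/g\rceil$ and $M_{s+1}\le\frac23M_s$ as long as $M_s\ge2$. The total number of rounds is $O(w\sum_ssM_s)=O(wM_1)$, which is the upper bound in (1).

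For $F^k\le1/2$ and $q\ge N$, we give a poll with only $v=\lceil100\sqrt M\rceil$ rounds, by adapting Sinha's weak measurements [4] to many outcomes. The tournament then takes $O(\sum_ss\sqrt{M_s})=O(\sqrt{M_1})$ rounds, matching (2).

Append fresh ancillas to each block so that the measurement $(E_a)_{a\in h}$ of every group $h$ is projective. Give each candidate a memory qubit in the state $|+\rangle$, and put $\theta=\pi/(2v)$. In each round apply
$$U_h=\exp\Big(\mathrm i\theta\sum_{a\in h}Z_a\otimes E_a\Big),\qquad h=1,\dots,M,$$
and discard the block and its ancillas. After $v$ rounds, measure the memory and mark the candidates whose qubit is found in $|-\rangle$.

Operations on different blocks commute, so we may suppose that $U_1$ is applied to all blocks, then $U_2$, and so on. Let $h$ be the group containing $i$. Later groups do not affect its qubits. The qubits of earlier groups act only as controls, and may be replaced by independent uniform signs $z_a$. Given these signs, every block has undergone the same unitary
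$$W=W_{h-1}\cdots W_1,\qquad W_{h'}=\sum_{a\in h'}e^{\mathrm i\theta z_a}E_a.$$
Since $\mathbb EW=(\cos\theta)^{h-1}I$, a purification $\psi$ of the block satisfies $\mathbb E\|W\psi-\psi\|^2\le M\theta^2$. The probability of outcome $i$, originally at least $5/8$, therefore changes by at most $\theta\sqrt M$ in expectation.

The effect of $U_h$ on the memory is that of measuring $(E_a)$ on every block and applying $e^{\mathrm i\theta n_aZ_a}$, where $n_a$ counts the outcomes $a$. So $a$ is marked with probability $\sin^2(\theta n_a)$. As $\sin^2$ is superadditive on $[0,\pi/2]$, we have $\sum_{a\ne i}\sin^2(\theta n_a)\le\cos^2(\theta n_i)$. Given the signs, $n_i$ is binomial. Hence the left side of (3) is at least
$$\mathbb E\Big[-\cos\frac{\pi n_i}{v}\Big]\ge-\cos\frac{5\pi}8-\pi\Big(\theta\sqrt M+\frac1{2\sqrt v}\Big)>\frac18.$$

**Lower bound.** We use the Bures distance between positive operators,
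$$B(X,Y)^2=\operatorname{Tr}X+\operatorname{Tr}Y-2\|\sqrt X\sqrt Y\|_1.$$
It is a metric that contracts under channels. Its square is homogeneous of degree one and additive over direct sums. By [2], extended to singular operators by continuity, there is an orthonormal basis in which the diagonal entries $x_a,y_a$ of $X,Y$ satisfy
$$B(X,Y)^2=\sum_a(\sqrt{x_a}-\sqrt{y_a})^2.\tag{4}$$

**Proposition.** *For all $N\ge2$, $0<F<1$ and $k,m\ge1$, there are states $\rho_1,\dots,\rho_N$ on $O(\log(mN)\log^5N)$ qubits with pairwise fidelities at most $F$, and a state $\sigma$ of full rank, with the following property. Every channel $\Phi$ from a block to an $m$-dimensional quantum system and a classical register satisfies*
$$\sum_{i=1}^NB\big(\Phi(\rho_i^{\otimes k}),\Phi(\sigma^{\otimes k})\big)^2\le\Gamma:=C(F^{-k/2}-1),\tag{5}$$
*where $C$ is an absolute constant.*

We first deduce the lower bounds from the proposition, and then prove it in Steps 2–5.

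*Step 1: from one round to many.* Take $m=2^q$. Let $Q_i$ and $Q_0$ be the distributions of the final record, including the guess, when the protocol is run on $\rho_i$ and on $\sigma$. If the average success probability is $\eta\ge1/N$, the triangle inequality in $\mathbb R^N$ gives
$$\sum_iB(Q_i,Q_0)^2\ge\sum_i\Big(\sqrt{Q_i(\text{guess }i)}-\sqrt{Q_0(\text{guess }i)}\Big)^2\ge(\sqrt{N\eta}-1)^2.\tag{6}$$

For $q=0$ we use a chain rule for the Hellinger distance (cf. [5]), which has a short proof. The function $f(x)=(x-1)^2/(x+1)$ lies between $(\sqrt x-1)^2$ and $2(\sqrt x-1)^2$. For $x,y\ge0$,
$$f(xy)-f(x)-xf'(x)(y-1)=\frac{4x^2(y-1)^2}{(1+x)^2(1+xy)}\le4f(y).$$
Let $\lambda_{i,t}$ be the likelihood ratio of the outcome of round $t$, given the past. Under $Q_0$ its conditional mean is $1$, so the linear term vanishes in expectation. By induction,
$$B(Q_i,Q_0)^2\le\mathbb E_0f\Big(\prod_t\lambda_{i,t}\Big)\le8\sum_{t=1}^T\mathbb E_0\big(\sqrt{\lambda_{i,t}}-1\big)^2.$$
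Sum over $i$ and apply (5) to each round, conditionally on the past. With (6), this gives
$$T\ge\frac{(\sqrt{N\eta}-1)^2}{8\Gamma}\qquad(q=0).\tag{7}$$

For general $q$ we use a hybrid argument [6]. Let $Q_i^t$ be the distribution of the record when the first $t$ blocks are $\sigma^{\otimes k}$ and the rest are $\rho_i^{\otimes k}$. In the experiments defining $Q_i^{t-1}$ and $Q_i^t$, the memory enters round $t$ in the same state, which does not depend on $i$. That round is therefore a single channel $\Phi$ as in the proposition, and later rounds only contract distances. Thus $\sum_iB(Q_i^{t-1},Q_i^t)^2\le\Gamma$. The triangle inequality and (6) give
$$T\ge\frac{\sqrt{N\eta}-1}{\sqrt\Gamma}.\tag{8}$$
Since $\sqrt{2N/3}-1\ge\sqrt N/10$ and at least one round is needed, the lower bounds in (1) and (2) follow.

*Step 2: random projectors.* Let $D$ be even and larger than a suitable absolute constant. Let $P_1,\dots,P_N$ be independent Haar-random projectors of rank $\tau D$ on $\mathbb C^D$, where $1/2\le\tau<1$. The first lemma is a form of a known norm estimate [7, 8].

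**Lemma 1.** *If $c_1,\dots,c_N$ are fixed Hermitian $n\times n$ matrices with $\sum_ic_i^2\le I$, then with $C_0=300$,*
$$\Pr\Big[\big\|\textstyle\sum_i(P_i-\tau I)\otimes c_i\big\|>C_0\Big]\le ne^{-4D}.$$

*Proof.* Let $G,G_1,\dots,G_N$ be independent $D\times D$ GUE matrices with entries of variance $1/D$. We quote two facts.

- For any pairing of $\{1,\dots,2p\}$, the sum of $\operatorname{Tr}(c_{i_1}\cdots c_{i_{2p}})$ over the index sequences constant on its pairs has modulus at most $\operatorname{Tr}(\sum_ic_i^2)^p$ [7].
- For $t\ge0$, $\mathbb E\operatorname{Tr}e^{tG}\le De^{2t+t^2/(2D)}$ [9].

In Wick's formula for GUE matrices every pairing has a positive weight, and the weights sum to $\mathbb E\operatorname{Tr}G^{2p}$. Taking $p=D$ and $t=2D$, and using $|x|\le e^{|x|-1}$, we obtain
$$\mathbb E\operatorname{Tr}\Big(\sum_iG_i\otimes c_i\Big)^{2D}\le n\,\mathbb E\operatorname{Tr}G^{2D}\le2nDe^{4D}\le ne^{5D}.$$

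Realise $P_i$ as the projector onto the top $\tau D$ eigenvectors of $G_i$. Let $\varphi(r)$ be the expected sum of the top $r$ eigenvalues. By unitary invariance,
$$\mathbb E[G_i\mid P_i]=\alpha(P_i-\tau I),\qquad\alpha=\frac{\varphi(\tau D)}{\tau(1-\tau)D}.$$
The function $\varphi$ is concave and vanishes at $0$ and $D$, so $\alpha\ge\varphi(D/2)/D$. By the semicircle law this ratio tends to $4/(3\pi)$, so $\alpha\ge1/3$ for large $D$. Jensen's inequality now gives
$$\mathbb E\operatorname{Tr}\Big(\sum_i(P_i-\tau I)\otimes c_i\Big)^{2D}\le3^{2D}ne^{5D}.$$
Markov's inequality finishes the proof, since $3e^{9/2}<C_0$. ∎

**Lemma 2.** *Let $A_1,\dots,A_N$ be fixed projectors on $\mathbb C^n$, possibly zero. Suppose that $nm\le e^D$ and $(1+2N)^{Nm^2}\le e^D$. With probability at least $1-e^{-2D}$, every linear map $V:\mathbb C^D\otimes\mathbb C^n\to\mathbb C^m$ satisfies*
$$\sum_iB\big(V(P_i\otimes A_i)V^\dagger,\ \tau V(I\otimes A_i)V^\dagger\big)^2\le C_1\operatorname{Tr}VV^\dagger,$$
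*where $C_1=8C_0^2+4$.*

*Proof.* Call the two arguments $X_i$ and $Y_i$, so that $0\le X_i\le2Y_i$. In the basis (4) for this pair, let $H_i$ be diagonal with entries $x_a/y_a-1$, or $0$ when $y_a=0$. Then $\|H_i\|\le1$ and
$$B(X_i,Y_i)^2\le\sum_{a:\,y_a>0}\frac{(x_a-y_a)^2}{y_a}=2\operatorname{Tr}H_i(X_i-Y_i)-\operatorname{Tr}H_i^2Y_i.$$
Using the standard basis of $\mathbb C^m$, put $|\xi\rangle=\sum_aV^\dagger|a\rangle\otimes|a\rangle$. Then $\langle\xi|O\otimes H^{\mathsf T}|\xi\rangle=\operatorname{Tr}HVOV^\dagger$ for all $O,H$. In particular $\|\xi\|^2=\operatorname{Tr}VV^\dagger$. The sum to be bounded is at most $\langle\xi|\Delta(H)|\xi\rangle$, where
$$\Delta(H)=\sum_i\big[2(P_i-\tau I)\otimes b_i-\tau I\otimes b_i^2\big],\qquad b_i=A_i\otimes H_i^{\mathsf T}.$$
It suffices to show that $\Delta(H)\le C_1I$ for all tuples $H$ of Hermitian contractions at once.

Fix one tuple. Set $S=8C_0^2I+\tau\sum_ib_i^2$ and $c_i=2C_0S^{-1/2}b_iS^{-1/2}$. Since $S^{-1}\le I/(8C_0^2)$ and $\tau\ge1/2$,
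$$\sum_ic_i^2\le\tfrac12S^{-1/2}\Big(\sum_ib_i^2\Big)S^{-1/2}\le I.$$
By Lemma 1, except with probability $nme^{-4D}\le e^{-3D}$, we have $2\sum_i(P_i-\tau I)\otimes b_i\le I\otimes S$. This says that $\Delta(H)\le8C_0^2I$.

The Hermitian contractions on $\mathbb C^m$ have a $1/N$-net, in operator norm, of size at most $(1+2N)^{m^2}$. Take a union bound over the at most $e^D$ tuples of net points. Moving each $H_i$ by at most $1/N$ changes $\Delta(H)$ by at most $4$ in norm, which proves the lemma. ∎

*Step 3: the states.* The construction combines two kinds of projectors of relative rank $\tau$. Projectors on different tensor factors give states of fidelity $\tau^2$, which is as small as we need, but one measurement reads them all. Random projectors on a common factor cannot be read together, by Lemma 2, but their fidelity is too large. We colour the indices at random and give each colour its own factor. Then most pairs commute, while Lemma 2 loses only a factor equal to the number of colours. A graded sequence of colourings will reduce this loss to a constant.

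If $L>\ln N$, take an orthonormal basis of $\mathbb C^N$ and $\sigma=I/N$. The left side of (5) is then at most $2N\le4(e^L-1)$. So assume $L\le\ln N$, and set
$$J=\lceil L\rceil,\qquad\ell=L/J\le1,\qquad r=8J^2,\qquad R=64NJ^5.$$
For each *level* $j=1,\dots,J$, let $\omega_j$ be the power of two in $[2j^2,4j^2)$, and put
$$\tau_j=1-\frac1{\omega_j},\qquad p_j=\frac{\ell\omega_j}{rk\tau_j}<1.$$
Choose a family of fewer than $4N^2$ colourings $\chi:[N]\to[\omega_j]$ in which any two distinct indices get the same colour with probability at most $1/\omega_j$. The maps $i\mapsto((ai+b)\bmod p)\bmod\omega_j$, with $a\ne0$ and a fixed prime $p\in[N,2N]$, have this property [10].

Let $D$ be the least power of two above $C_2(Nm)^{10}$, for a large absolute constant $C_2$. For every level $j$, *tag* $t\in[R]$ and index $i$, draw an independent Haar-random projector $P_{j,t,i}$ of rank $\tau_jD$ on $\mathbb C^D$.

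The state $\rho_i$ is a tensor product of *slots*, $r$ of each level. A slot of level $j$ is a direct sum over a classical label whose distribution does not depend on $i$.

- With probability $1-p_j$ the slot is empty, and its space is one-dimensional.
- Otherwise it is occupied, and its label is a uniformly random pair $(\chi,t)$. Its space is $(\mathbb C^D)^{\otimes\omega_j}$. Factor number $\chi(i)$ is in the state $P_{j,t,i}/(\tau_jD)$, and the other factors are maximally mixed.

Define $\sigma$ in the same way, with all factors maximally mixed. There are $8J^3$ slots of $O(J^2\log D)$ qubits each, which gives the stated size.

The square root of the fidelity is additive over direct sums and multiplicative over tensor products. In an occupied slot it equals $\tau_j$ when the two indices have different colours, and it is always at most $1$. For a whole slot it is therefore at most
$$1-p_j\Big(1-\frac1{\omega_j}\Big)(1-\tau_j)=1-\frac{\ell}{rk}.$$
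For the $rJ$ slots together it is at most $e^{-L/k}=\sqrt F$. This holds for every choice of the projectors.

*Step 4: a block with given labels.* Let $y$ collect the labels of all slots in a block, so that
$$\rho_i^{\otimes k}=\bigoplus_y\Pr(y)\,\rho_{i,y},\qquad\sigma^{\otimes k}=\bigoplus_y\Pr(y)\,\sigma_y,$$
where $\sigma_y=I/d_y$ is maximally mixed. Call $y$ *regular* if no two occupied slots share both level and tag. For regular $y$, number the occupied slots $u=1,\dots,K$ by increasing level, breaking ties by tag. Write $j(u),t(u),\chi_u$ for their data. Then $K\le JR$, and there are at most $(4N^2)^{JR}$ such sorted lists. Labels $y$ with the same list give the same states, up to the order of tensor factors.

For every list, every slot $u$ and every colour $h\in[\omega_{j(u)}]$, apply Lemma 2 to factor $h$ of slot $u$, with $P_i=P_{j(u),t(u),i}$. The space $\mathbb C^n$ consists of all the other factors. If $\chi_u(i)\ne h$, put $A_i=0$. Otherwise let $A_i$ be the tensor product of the projectors of index $i$ in the slots after $u$, with identities elsewhere. By regularity the $A_i$ are independent of the $P_i$, so we may condition on them.

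Since $J\le N$, we have $n\le D^{4J^3R}\le D^{256N^9}$. For large $C_2$, the hypotheses of Lemma 2 hold, and the number of applications is at most $4J^3R(4N^2)^{JR}\le e^D$. All its conclusions therefore hold together with probability at least $1-e^{-D}$. Fix projectors for which they do.

Let $y$ be regular. Obtain $\rho_{i,y}^{(u)}$ from $\rho_{i,y}$ by making the slots before $u$ maximally mixed, so that $\rho_{i,y}^{(1)}=\rho_{i,y}$ and $\rho_{i,y}^{(K+1)}=\sigma_y$. Put $z_u=\prod_{u'\ge u}\tau_{j(u')}^{-1}$. In the factorisation belonging to the colour $\chi_u(i)$,
$$\rho_{i,y}^{(u)}=\frac{z_u}{d_y}\,P_i\otimes A_i,\qquad\rho_{i,y}^{(u+1)}=\frac{z_u}{d_y}\,\tau_{j(u)}I\otimes A_i.$$
Summing Lemma 2 over the colours gives, for every linear map $V$ into $\mathbb C^m$,
$$\sum_iB\big(V\rho_{i,y}^{(u)}V^\dagger,V\rho_{i,y}^{(u+1)}V^\dagger\big)^2\le C_1\,\omega_{j(u)}z_u\operatorname{Tr}V\sigma_yV^\dagger.$$
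Let $\nu_j$ be the number of occupied slots of level $j$. The triangle inequality over $u$ yields
$$\sum_iB(V\rho_{i,y}V^\dagger,V\sigma_yV^\dagger)^2\le C_1\zeta_y^2\operatorname{Tr}V\sigma_yV^\dagger,\tag{9}$$
where
$$\zeta_y=\sum_{j=1}^J\nu_j\sqrt{\omega_j}\prod_{j'\ge j}\tau_{j'}^{-\nu_{j'}/2}.$$

*Step 5: averaging over labels.* A channel $\Phi$ as in the proposition has Kraus operators $V_x$ into $\mathbb C^m$, with $\sum_xV_x^\dagger V_x=I$ and classical output a function of $x$. Revealing both $x$ and $y$ can only increase the distances in (5). For regular $y$, sum (9) over $x$. For other $y$, use $B^2\le2$. The left side of (5) is then at most
$$C_1\mathbb E\zeta_y^2+2N\Pr[y\text{ is not regular}].\tag{10}$$

The $\nu_j$ are independent binomial variables with means $\mu_j=rkp_j=\ell\omega_j/\tau_j\le8\ell J^2$. So the second term of (10) is at most
$$2N\sum_j\frac{\mu_j^2}{2R}\le\ell^2\le e^L-1.$$

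For the first term, a binomial variable $\nu$ with mean $\mu$ satisfies, for $z\ge1$,
$$\mathbb Ez^\nu\le e^{\mu(z-1)},\qquad\mathbb E\nu^2z^\nu\le(\mu z+\mu^2z^2)e^{\mu(z-1)}.$$
With $z=1/\tau_j$ we have $\mu_j(z-1)=\ell/\tau_j^2\le\ell+6/\omega_j$ and $\mu_jz\le4\ell\omega_j$. Also $\sum_j6/\omega_j<5$. The $j$th summand of $\zeta_y$ therefore has second moment at most
$$20e^5\,\ell\,\omega_j^3\,e^{L-\ell(j-1)}.$$
By Minkowski's inequality,
$$\big(\mathbb E\zeta_y^2\big)^{1/2}=O\Big(\sqrt{\ell e^L}\,\sum_{j=1}^Jj^3e^{-\ell(j-1)/2}\Big).$$
Either $J=1$ or $\ell>1/2$, so the sum is bounded by an absolute constant. Finally, $\ell\le\min\{1,L\}\le2(1-e^{-L})$. Hence (10) is $O(e^L-1)$, which proves the proposition and the theorem. ∎

**Applications and discussion.** For $F^k\le1/2$, eq. (1) can be written as
$$T_0=\Theta\big(1+F^{-(n_*-k)/2}\big).$$
Up to an overall constant, each copy by which the block falls short of $n_*$ multiplies the number of rounds by $F^{-1/2}$. For fixed $F$, polylogarithmically many rounds suffice for all lists if and only if $k\ge n_*-O(\log\log N)$. By (2), this threshold is unchanged by a quantum memory whose size is fixed independently of the dimension. At the other end, when $F^k\ge1/2$, the protocol consumes $kT_0=\Theta(N/\log(1/F))$ copies, so such blocks gain at most a constant factor over single copies.

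For $q=0$, choosing smaller blocks adaptively does not evade these bounds. A protocol using $n$ copies in blocks of size at most $k$ can be packed greedily into at most $2n/k+1$ rounds.

The bound of [1] rests on work of Barnum and Knill [11]. Montanaro [12] gave an explicit measurement for the worst case, and Cheng and Liu [13] and Lee and Lami [14] have sharpened the underlying pairwise error estimates. These estimates allow unrestricted measurements. In that setting commuting states already show that the factor 2 in $n_*$ is needed, but commuting states can be measured one copy at a time. Our examples show that the same constant governs how many copies must be measured *jointly*.

For restricted measurements, Sen [15] showed that $O(\log N)$ single copies suffice when the states are a constant Hilbert–Schmidt distance apart. Under a fidelity promise this costs a factor depending on the rank. The two lower bounds closest to ours are the following.

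- Hallgren, Moore, Rötteler, Russell and Sen [16] proved that the coset states arising in graph isomorphism require joint measurements on $\Omega(\log N)$ copies if only polylogarithmically many are used. This gives the order of the threshold for constant $F$.
- Chen, Cotler, Huang and Li [17] used random observables to prove a nearly linear single-copy lower bound for shadow tomography. The case $k=1$ of (1), for a suitable constant $F$ and up to logarithms, is essentially theirs.

To our knowledge, the location of the threshold and the trade-off in $N$, $F$ and $k$ were not known before. Trade-offs in block size are known for other tasks, including Pauli estimation [18], tomography [19] and state testing [20]. Lower bounds for estimating observables with a persistent memory appear in [17, 21], and the square-root gain from a dimension-independent memory is due to Sinha [4]. Placing random matrices on selected tensor factors, so as to mix free and commuting variables, is a known device in free probability [22].

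Two questions remain. We have not determined $T_q$ for $0<q<N$, nor for $q>0$ when $F^k>1/2$. Also, our states come from a probabilistic construction, and we do not know whether the coset states of a natural hidden subgroup problem attain (1).

**References**

[1] A. W. Harrow and A. Winter, *How many copies are needed for state discrimination?*, quant-ph/0606131.

[2] C. A. Fuchs and C. M. Caves, *Mathematical techniques for quantum communication theory*, Open Syst. Inf. Dyn. 3 (1995).

[3] U. Feige, P. Raghavan, D. Peleg and E. Upfal, *Computing with noisy information*, SIAM J. Comput. 23 (1994).

[4] P. Sinha, *Dimension independent and computationally efficient shadow tomography*, arXiv:2411.01420.

[5] T. S. Jayram, *Hellinger strikes back: a note on the multi-party information complexity of AND*, RANDOM 2009.

[6] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26 (1997).

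[7] A. Buchholz, *Operator Khintchine inequality in non-commutative probability*, Math. Ann. 319 (2001).

[8] U. Haagerup and S. Thorbjørnsen, *Random matrices and K-theory for exact C\*-algebras*, Doc. Math. 4 (1999).

[9] U. Haagerup and S. Thorbjørnsen, *Random matrices with complex Gaussian entries*, Expo. Math. 21 (2003).

[10] J. L. Carter and M. N. Wegman, *Universal classes of hash functions*, J. Comput. Syst. Sci. 18 (1979).

[11] H. Barnum and E. Knill, *Reversing quantum dynamics with near-optimal quantum and classical fidelity*, J. Math. Phys. 43 (2002).

[12] A. Montanaro, *Pretty simple bounds on quantum state discrimination*, arXiv:1908.08312.

[13] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.

[14] K.-Y. Lee and L. Lami, *Sharp pairwise reduction for quantum hypothesis testing*, arXiv:2609.28440.

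[15] P. Sen, *Random measurement bases, quantum state distinction and applications to the hidden subgroup problem*, CCC 2006.

[16] S. Hallgren, C. Moore, M. Rötteler, A. Russell and P. Sen, *Limitations of quantum coset states for graph isomorphism*, STOC 2006.

[17] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.

[18] S. Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.

[19] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.

[20] C. Wadhwa and S. Chen, *Optimal quantum state testing even with limited entanglement*, arXiv:2604.07460.

[21] Y. Tao and H. Shen, *Structural lower bounds for quantum property estimation with persistent memory*, arXiv:2611.05792.

[22] I. Charlesworth and B. Collins, *Matrix models for ε-free independence*, Arch. Math. 116 (2021).
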